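\documentclass{article}
\usepackage{times,geometry,booktabs,bm,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\allowdisplaybreaks
\newcommand{\EE}{\mathbb E}
\newcommand{\hp}{\hat{\bm p}}
\newcommand{\whp}{\hat p}
\newcommand{\bq}{\tilde{\bm q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}

\title{Decoding Game Revisited: On Exact Minimax Strategies\\ within and beyond Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncation of next-token probabilities is a standard part of text generation. The Decoding Game of Chen, Hagrass and Klusowski explains it as a defense against an adversary who perturbs the true distribution. Their main theorem solves the one-step game for total variation (TV) balls, under a joint restriction on the budget and the objective, and they leave Kullback--Leibler (KL) balls open. We improve this theorem in both respects. Under TV, we extend their formula to every concave objective and every budget, and characterize when its guarantee equals the value of the game. For the objectives indexed by a temperature $\tau$, the game has a closed-form solution at all budgets if $\tau\le1$, whereas finding the optimal truncation is NP-hard for each rational $\tau>1$. Beyond TV, we identify exactly the $\phi$-divergences for which the game has a saddle point whenever the ball excludes the uniform distribution, and we give that saddle point explicitly. Truncation followed by normalization, previously a first-order approximation, becomes exactly minimax. We solve the game for $\KL(\hp\|\bm p)$ balls at every budget. For $\KL(\bm p\|\hp)$ balls, we prove that a sparsemax of the logits is the unique optimal strategy under a dimension-free condition whose constant is sharp.
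\end{abstract}

\section{Introduction}
A language model predicts next-token probabilities $\hp=(\whp_1,\dots,\whp_d)$, and a decoding strategy turns them into the distribution $\bm q$ that is actually sampled. Top-$k$ sampling \citep{fan} and Nucleus sampling \citep{holtzman} keep the most probable tokens and normalize their probabilities. \citet{chen} gave a minimax explanation of this design. In their one-step Decoding Game, Strategist chooses $\bm q$, Nature chooses a true distribution $\bm p$ within TV distance $\epsilon$ of $\hp$, and Strategist receives $\bm q^\top f(\bm p)$. The basic objective is $f=\log$. Their main theorem gives the optimal $\bm q$ in closed form, and its first-order approximation is a truncation-normalization rule.

That theorem leaves three questions. First, it needs an assumption on $(\epsilon,f)$, which fails for all the best-performing parameters in the accompanying experiments. Second, it covers only TV distance, although language models are trained with a KL criterion; the authors name KL balls as an open direction. Third, the rule used in practice appears only as an approximation. This paper addresses all three.

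\subsection{Motivation and our framework}
\textbf{Concentrated attacks.} A TV ball is a polytope and the payoff is concave in $\bm p$, so Nature plays a vertex. In the cases solved by \citet{chen}, Nature spends its whole budget on one token and deposits the mass where it is harmless. Outside those cases, there may be no harmless place for the mass, or Nature may have to choose a set of tokens to erase. The first difficulty changes the formula. The second brings in a knapsack problem.

\textbf{Spread attacks.} A general divergence ball has no finite list of vertices, and Nature's problem is still non-convex. We start from the opposite order of play. If Nature moved first, it would lower all large probabilities to a common level. We ask when Strategist can make this leveled distribution a \emph{global} best response. The answer depends on how the curvature of the divergence compares with that of the objective.

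\subsection{Contribution}
\begin{itemize}
\item \textbf{The TV game at every budget.} Theorem~\ref{thm:tv} contains the main theorem of \citet{chen}. It gives a closed-form strategy and guarantee for all $(\epsilon,f)$, with a necessary and sufficient condition for tightness when $f$ is strictly concave. Theorem~\ref{thm:small} solves all small budgets, and Theorem~\ref{thm:hard} shows that exact solution becomes NP-hard above temperature one.
\item \textbf{Exact solution for general divergences.} Theorem~\ref{thm:phi} characterizes the divergences that always admit a saddle point and gives the optimal strategy. One of them makes the first-order rule of \citet{chen} exactly optimal (Corollary~\ref{cor:rules}).
\item \textbf{KL balls.} Theorem~\ref{thm:rkl} solves one direction of KL at every budget. Theorem~\ref{thm:kl} solves the other on an explicit interval of budgets, shows that the constant defining this interval is sharp, and locates the optimal support at larger budgets.
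\end{itemize}

\section{Related works}
\subsection{Existing theoretical interpretations}
The closest work is \citet{chen}, whose game we adopt and whose theorem is recalled in Section~\ref{sec:known}. We know of no later work that removes its assumption or solves the game for another divergence. \citet{hewitt} and \citet{finlayson} view truncation as recovery of the true support. \citet{noarov} derive Top-$k$ decoding from Bregman projections with a sparsity penalty. \citet{ji} obtain several decoders, sparsemax among them, by choosing a regularizer and constraints on the simplex. \citet{papagiannis} derive tilted temperature sampling from a constrained pass@$k$ objective. These formulations do not optimize a worst-case true likelihood.

Sparsemax is due to \citet{sparsemax}, and its relatives were used for text generation by \citet{sparsetext}. Our contribution concerning it is the proof of minimax optimality.

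\subsection{Robust optimization and smoothing}
Divergence balls are standard in robust optimization \citep{bental}. There the payoff is usually linear in the uncertain distribution, so convex duality applies to the inner problem. Here Nature minimizes a concave function.

Leveled distributions are known from information theory. \citet{horodecki} study the flattest point of a TV ball, and \citet{berta} show that one capped vector is optimal simultaneously across $\phi$-divergences. Lemma~\ref{lem:cap} is a version of this known fact. It bounds the value of the game from above. The matching lower bounds are the new part.

\subsection{Computational aspects}
We describe Nature's mixed strategies by their marginals, as is common in security games \citep{korzhyk}, and we use the standard rounding of a fractional knapsack solution. \citet{song} also reduce \textsc{Partition} to a question about decoding. Their question concerns the range of outputs of a fixed Nucleus sampler under interval uncertainty.

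\section{Formulation}
\subsection{Notations}
The vocabulary is $\cV=\{1,\dots,d\}$ with $d\ge2$, and $\Delta(\cV)$ is its probability simplex. Vectors are bold, $\bm e_i$ is a coordinate vector, $\bm 1_S$ is the indicator vector of $S$, and $\bm u$ is the uniform distribution. Scalar functions act elementwise. We write $x_+=\max\{x,0\}$, use $H$ for Shannon entropy, and set $0\cdot(-\infty)=0$. For $\tau>0$, the objective of temperature $\tau$ is
\[
f_\tau(x)=\frac{x^{1-1/\tau}-1}{1-1/\tau}\quad(\tau\ne1),\qquad f_1(x)=\log x,\qquad\text{so that } f_\tau'(x)=x^{-1/\tau}.
\]

\subsection{Decoding Game}
Let $\phi:(0,\infty)\to\mathbb R$ be convex with $\phi(1)=0$. Define $\phi(0)$ by the limit, and write $\phi'$ for the \emph{left} derivative. For a budget $\epsilon>0$, put
\[
D(\bm p)=\sum_i\whp_i\,\phi(p_i/\whp_i),\qquad N=\{\bm p\in\Delta(\cV):D(\bm p)\le\epsilon\}.
\]
TV distance corresponds to $\phi(x)=(1-x)_+$. The game is
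\[
V^*=\max_{\bm q\in\Delta(\cV)}V(\bm q),\qquad V(\bm q)=\min_{\bm p\in N}\bm q^\top f(\bm p).\tag{$\phi$-ODG}
\]
A \emph{saddle point} is a pair $(\bm q,\bm p)\in\Delta(\cV)\times N$ of mutual best responses. Call token $i$ \emph{safe} if $\min_{\bm p\in N}f(p_i)>-\infty$, and let $\cK$ be the set of safe tokens. We assume the following throughout.

\begin{ass}
The probabilities satisfy $\whp_1\ge\dots\ge\whp_d>0$. The objective $f:[0,1]\to[-\infty,\infty)$ is continuous and strictly increasing, and $\cK\ne\emptyset$.
\end{ass}
The last condition only excludes the case in which every strategy receives $-\infty$. Two facts hold for all $(\phi,f,\epsilon)$.

\begin{prop}\label{prop:basic}
\begin{enumerate}[label=(\alph*)]
\item $V^*$ is the least $y$ for which some random $\bm P\in N$ satisfies $\EE f(P_i)\le y$ for all $i\in\cK$. A random $\bm P$ attaining $y=V^*$ is almost surely a best response to any given optimal $\bm q$.
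\item Some optimal strategy satisfies $q_1\ge\dots\ge q_d$. In particular, its support is an initial segment of $\cV$.
\end{enumerate}
\end{prop}

\subsection{The known solution}\label{sec:known}
Write $f_i=f(\whp_i)$. For TV distance and concave $f$, \citet[Theorem~4.7]{chen} assume one of
\begin{equation}\label{eq:old-ass}
\text{(i) }\ \whp_d\le\epsilon<\whp_1,\ f(0)=-\infty;\qquad
\text{(ii) }\ \epsilon<\whp_d,\ \sum_{i<d}\frac{f_i-f(\whp_d+\epsilon)}{f_i-f(\whp_i-\epsilon)}\ge1.
\end{equation}
They show that it is then optimal to use weights $\epsilon/(f_i-f(\whp_i-\epsilon))$ on the tokens $i\le\hat I$, where
\[
\hat I=\max\Big\{I:\ \sum_{i<I}\frac{f_i-f_I}{f_i-f(\whp_i-\epsilon)}\le1,\ \whp_I>\epsilon\Big\}.
\]

\section{Theoretical analysis}
We first remove \eqref{eq:old-ass}, then pass to general divergences, and finally treat KL. All proofs are in Appendix~\ref{app}.

\subsection{Total variation: every budget}
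In this subsection $D$ is TV distance, $f$ is concave, and $0<\epsilon<1$. Nature can take at most $\epsilon_i=\min\{\epsilon,\whp_i\}$ from token $i$. For $i\in\cK$, put
\[
g_i=f_i-f(\whp_i-\epsilon_i),\qquad w_i=\epsilon_i/g_i.
\]
Define a level $v$, a set of retained tokens $\cA$, and a vector $\bm\gamma\in\mathbb R^{\cA}$ by
\begin{equation}\label{eq:level}
\sum_{i\in\cK}w_i(f_i-v)_+=\epsilon,\qquad \cA=\{i\in\cK:f_i\ge v\},\qquad \gamma_i=\frac{f_i-v}{g_i}.
\end{equation}
Let $h_j=f(\whp_j+\epsilon)-f_j$. The capacity of the discarded tokens to absorb mass is
\[
R=\sum_{j\notin\cA}\frac{v-f_j}{h_j}\quad\text{if }\cK=\cV,\qquad R=\infty\quad\text{otherwise}.
\]
The proof shows that $\whp_j+\epsilon\le1$ for $j\notin\cA$, so $R$ is well defined.

\begin{theorem}\label{thm:tv}
Let $\tilde q_i\propto w_i$ on $\cA$ and $\tilde q_i=0$ elsewhere.
\begin{enumerate}[label=(\alph*)]
\item We always have $V(\bq)\ge v$.
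\item If $R\ge1$ and
\begin{equation}\label{eq:hull}
\bm\gamma\in\mathrm{conv}\Big\{\bm1_S:\ S\subseteq\cA,\ \sum_{i\in S}\epsilon_i=\epsilon\Big\},
\end{equation}
then $V^*=v$ and $\bq$ is optimal. Condition \eqref{eq:hull} holds whenever $\whp_i\ge\epsilon$ for all $i\in\cA$.
\item Conversely, if $f$ is strictly concave and $V^*=v$, then $R\ge1$ and \eqref{eq:hull} holds.
\item If $R\ge1$, then $V(\bq)$ is at least the value of the game with budget $\epsilon+\min\{\epsilon,\whp_1\}$.
\end{enumerate}
\end{theorem}

\textbf{Recovering the known theorem.} In both cases of \eqref{eq:old-ass}, we have $\cA=\{1,\dots,\hat I\}$ and $\whp_i>\epsilon$ on $\cA$. Case (i) gives $R=\infty$. Case (ii) gives $v\ge f(\whp_d+\epsilon)$, so the single term $j=d$ of $R$ is already at least one. Part (b) thus contains the theorem of \citet{chen}.\footnote{They allow non-decreasing $f$, but their formula needs $g_i>0$. Concavity then gives $h_j>0$ on $\cK\setminus\cA$. The proofs of (a) and (b) use no other strictness.} It also covers budgets $\epsilon\ge\whp_d$ with $f(0)$ finite, on which that theorem is silent.

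\textbf{Temperature sampling.} If $f=f_\tau$ with $\tau>1$ and $\whp_1\le\epsilon$, then $w_i\propto\whp_i^{1/\tau}$ exactly. When $R\ge1$, part (d) says that truncated temperature sampling is optimal up to a change of $\whp_1$ in the budget.

If $R<1$, Nature may have to return mass to tokens that Strategist samples. For small budgets, two further candidates settle this case. Let $\epsilon<\whp_d$ and $\rho_i=h_i/g_i$. Choose $m\ne n$ such that $\rho_m\le\rho_n$ are the two smallest ratios. For $\rho\in\{0,\rho_m,\rho_n\}$ and $y\in\mathbb R$, set
\[
W_i(\rho,y)=\begin{cases}(1+\rho)/(g_i+h_i),&\rho_i<\rho,\\ 1/g_i,&\rho_i\ge\rho,\ f_i\ge y,\\ \rho/h_i,&\rho_i\ge\rho,\ f_i<y,\end{cases}
\qquad \kappa_\rho=\frac{(\rho-\rho_m)_+}{1+\rho_m}.
\]
Let $v_\rho$ be the unique zero of the continuous, non-increasing, piecewise linear function
\[
F_\rho(y)=\sum_iW_i(\rho,y)(f_i-y)-(1-\rho+\kappa_\rho).
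\]

\begin{theorem}\label{thm:small}
If $\epsilon<\whp_d$, then $V^*=\max\{v_0,v_{\rho_m},v_{\rho_n}\}$. For a maximizing $\rho$, the strategy $q_i\propto W_i(\rho,v_\rho)$ is optimal.
\end{theorem}

The candidate $\rho=0$ is $\bq$, and the other two have full support. The remaining obstruction, condition \eqref{eq:hull}, is computational.

\begin{theorem}\label{thm:hard}
Fix a rational $\tau>1$ and let $f=f_\tau$. Given rational $\hp$ and $\epsilon$ and a token $s$, it is NP-hard to distinguish the case in which every optimal strategy has $q_s>0$ from the case in which every optimal strategy has $q_s=0$.
\end{theorem}

\begin{coro}
For $\tau\le1$, Theorems~\ref{thm:tv}(b) and~\ref{thm:small} solve the TV game with objective $f_\tau$ in closed form at every budget with a finite value. For rational $\tau>1$, no polynomial-time algorithm finds the support of an optimal strategy on all instances, unless $\mathrm P=\mathrm{NP}$.
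\end{coro}

The reduction uses numbers written in binary and concerns exact optimality. It does not exclude approximation schemes.

\subsection{General divergences: saddle points}\label{sec:phi}
Now let $\phi$ be arbitrary and $0<\epsilon<D(\bm u)$, so that the ball excludes the uniform distribution. For $t\in[\whp_d,\whp_1]$, cap the probabilities at $t$ and normalize:
\[
p_i^t=\theta\min\{\whp_i,t\},\qquad \theta=\Big(\sum_i\min\{\whp_i,t\}\Big)^{-1},\qquad c=\theta t.
\]
This path joins $\bm u$ to $\hp$, so we can choose $t\in(\whp_d,\whp_1)$ with $D(\bm p^t)=\epsilon$. Put $x_i=p_i^t/\whp_i=\min\{\theta,c/\whp_i\}$. From here on, $\bq$ denotes the strategy
\begin{equation}\label{eq:rule}
\tilde q_i\propto\omega_i:=\phi'(\theta)-\phi'(x_i)\ge0.
\end{equation}
It discards every token with $\whp_i\le t$.

\begin{lem}\label{lem:cap}
Let $t\in(\whp_d,\whp_1)$ and $\epsilon=D(\bm p^t)>0$. Then $\bm\omega\ne\bm0$ and $c=\min_{\bm p\in N}\|\bm p\|_\infty$. Consequently $\epsilon$ determines $t$, we have $\epsilon<D(\bm u)$, and $V^*\le f(c)$.
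\end{lem}

\begin{defi}
The generator $\phi$ is \emph{$\tau$-regular} if $\phi'(\infty):=\lim_{x\to\infty}\phi'(x)$ is finite and $x^{1/\tau}(\phi'(\infty)-\phi'(x))$ is non-increasing on $(0,\infty)$.
\end{defi}

\begin{theorem}\label{thm:phi}
Let $f=f_\tau$ and $0<\epsilon<D(\bm u)$. Put
\[
\mu(x)=x^{1/\tau}(\phi'(\theta)-\phi'(x)),\qquad \underline x=\min\{p_i/\whp_i:\bm p\in N,\ \whp_i>t\}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $\mu$ is non-increasing on $[\underline x,\theta]\setminus\{0\}$, then $(\bq,\bm p^t)$ is a saddle point and $V^*=f_\tau(c)$. If also $\phi$ is differentiable, $\bq$ is the only optimal strategy.
\item If $\phi$ is $\tau$-regular, the hypothesis of (a) holds for all $d$, $\hp$ and $0<\epsilon<D(\bm u)$.
\item If $\phi$ is not $\tau$-regular, there are $d$, $\hp$ and $0<\epsilon<D(\bm u)$ for which the game has no saddle point.
\end{enumerate}
\end{theorem}

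\begin{coro}\label{cor:rules}
Let $f=f_\tau$, $0<\sigma\le\tau$ and $0<\epsilon<D(\bm u)$.
\begin{enumerate}[label=(\alph*)]
\item For $\phi=(-f_\sigma)_+$, it is optimal to take $q_i\propto\whp_i^{1/\sigma}$ on $\{1,\dots,I^*\}$ and $q_i=0$ elsewhere, where
\[
I^*=\max\Big\{I:\ \sum_{i<I}\frac{f_\sigma(\whp_i)-f_\sigma(\whp_I)}{f_\sigma'(\whp_i)}\le\epsilon\Big\}.
\]
\item For $\phi=-f_\sigma$, the unique optimal strategy is $q_i\propto(\whp_i^{1/\sigma}-t^{1/\sigma})_+$. The values $\sigma=\frac12,1,2$ give $\chi^2(\hp\|\bm p)$, $\KL(\hp\|\bm p)$ and squared Hellinger distance.
\end{enumerate}
\end{coro}

\textbf{Truncation-normalization is exactly minimax.} Part (a) is the first-order rule of \citet[Corollary~4.8]{chen} with the restriction $\whp_I>\epsilon$ removed, as it is in their Game sampling algorithm. For $\sigma=\tau=1$, the corresponding ball is $\sum_i\whp_i(\log(\whp_i/p_i))_+\le\epsilon$. The admissible budgets then include all $\epsilon<\log d-H(\hp)$.

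\textbf{The divergence sets the temperature.} Formula \eqref{eq:rule} does not involve $f$. The shape of the optimal strategy is determined by how model error is measured, and one strategy serves all objectives $f_\tau$ with $\tau\ge\sigma$.

\textbf{Irregular divergences.} Theorem~\ref{thm:phi}(a) still applies when Nature's reach is limited. For Pearson's generator $\phi(x)=(x-1)^2$ and $f=\log$, we have $\mu(x)=2x(\theta-x)$ and $\underline x\ge1-\sqrt{\epsilon/t}$. Hence $q_i\propto(1-t/\whp_i)_+$ is optimal whenever $\sqrt{\epsilon/t}\le1-\theta/2$.

\subsection{KL divergence: soft thresholding and sparsemax}
Let $f=\log$. In one direction, the KL game has a complete solution.

\begin{theorem}\label{thm:rkl}
Let $D(\bm p)=\KL(\hp\|\bm p)$. If $\epsilon<\log d-H(\hp)$, the unique optimal strategy is $q_i\propto(\whp_i-t)_+$. If $\epsilon\ge\log d-H(\hp)$, pure sampling $\bm q=\hp$ is optimal.
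\end{theorem}

The other direction has $\phi(x)=x\log x$, which is not $1$-regular. By Theorem~\ref{thm:phi}(c), a saddle point requires some restriction on the instance. We express it through
\[
B=\sum_{i:\,\whp_i>t}\Big(\frac{\whp_i}{t}-1-\log\frac{\whp_i}{t}\Big).
\]
This quantity increases from zero with $\epsilon$, so $B\le1$ describes an interval of budgets.

\begin{theorem}\label{thm:kl}
Let $D(\bm p)=\KL(\bm p\|\hp)$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\epsilon<D(\bm u)$ and $B\le1$, then $V^*=\log c$, and the unique optimal strategy is
\[
\tilde q_i\propto(\log\whp_i-\log t)_+.
\]
\item For every $B_0>1$, there is an instance with $B=B_0$ in which $V(\bq)=-\infty<V^*$.
\item At any budget, let $c=\min_{\bm p\in N}\|\bm p\|_\infty$. Every optimal strategy discards all tokens with $\whp_i\le1-e^{-\epsilon}$ and keeps all tokens with $\whp_i>\max\{c,1-e^{-\epsilon}\}$.
\end{enumerate}
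\end{theorem}

\textbf{Sparsemax.} The strategy in (a) is the sparsemax of a multiple of the logits. The condition $B\le1$ puts no bound on the size of the vocabulary or of the support. Once $c\le1-e^{-\epsilon}$, part (c) again determines the support exactly.

\textbf{Reaching the sharp constant.} The token-by-token argument behind Theorem~\ref{thm:phi} does not reach $B=1$, because Nature's Lagrangian can improve in an individual coordinate. We show that at most one coordinate can improve, and that the other coordinates lose at least as much.

\section{Conclusion}
We extended the solution of the one-step Decoding Game within TV distance and beyond it. Under TV, temperature one separates closed-form solvability from NP-hardness. For general divergences, a single monotonicity condition characterizes when a saddle point always exists. Hard truncation, soft thresholding and sparsemax then arise as exact minimax strategies for different measures of model error. We have not obtained the optimal weights for $\KL(\bm p\|\hp)$ balls with $B>1$, where Nature may need to randomize. That range remains open, as does an empirical comparison of these rules.

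\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:basic}}
(a) The set $N$ is compact and convex, and a strategy that uses an unsafe token receives $-\infty$. Apply the minimax theorem to the bilinear payoff on $\Delta(\cK)\times\mathrm{conv}\{(f(p_i))_{i\in\cK}:\bm p\in N\}$. This gives the first claim, with both optima attained. If $\bm q$ and $\bm P$ are optimal, then $\bm q^\top f(\bm P)\ge V^*$ always, while its mean is at most $V^*$. So equality holds almost surely.

(b) Suppose $i<j$ and $q_i<q_j$, and let $\bm q'$ be obtained by swapping these entries. Take $\bm p\in N$. If $p_i\ge p_j$, then $\bm q'^\top f(\bm p)\ge\bm q^\top f(\bm p)\ge V(\bm q)$. Otherwise let $\bm p'$ be obtained by swapping $p_i$ and $p_j$. The function $x\mapsto\whp_i\phi(x/\whp_i)-\whp_j\phi(x/\whp_j)$ is non-increasing, because $\phi'$ is non-decreasing. Hence $D(\bm p')\le D(\bm p)$, and $\bm q'^\top f(\bm p)=\bm q^\top f(\bm p')\ge V(\bm q)$. Thus $V(\bm q')\ge V(\bm q)$. Finitely many such swaps sort an optimal strategy. \qed

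\subsection{Proof of Theorem \ref{thm:tv}}
By \eqref{eq:level}, $\sum_{i\in\cA}\gamma_i\epsilon_i=\epsilon$. We first check that $\gamma_i\le1$. This is immediate if $\epsilon_i=\epsilon$. Otherwise $f(0)$ is finite, all tokens are safe, and $g_i=f_i-f(0)$. Since $\sum_kw_k(f_k-f(0))\ge\sum_k\epsilon_k\ge\epsilon$, we get $v\ge f(0)$, and again $\gamma_i\le1$. In particular $\epsilon\le\sum_{i\in\cA}\whp_i$, so $\whp_j+\epsilon\le1$ for $j\notin\cA$.

\textbf{Strategist's guarantee.} For $\bm p\in N$, let $r_i=(\whp_i-p_i)_+$. Then $r_i\le\epsilon_i$ and $\sum_ir_i\le\epsilon$. Monotonicity and concavity give
\begin{equation}\label{eq:chord}
\sum_{i\in\cA}w_if(p_i)\ge\sum_{i\in\cA}w_if(\whp_i-r_i)\ge\sum_{i\in\cA}(w_if_i-r_i)\ge\sum_{i\in\cA}w_if_i-\epsilon=v\sum_{i\in\cA}w_i.
\end{equation}
This proves (a).

\textbf{Nature's strategy.} Suppose $R\ge1$. Let $S\subseteq\cA$ be any random set with $\Pr(i\in S)=\gamma_i$, and put $Y=\sum_{i\in S}\epsilon_i$, so that $\EE Y=\epsilon$. If an unsafe token exists, call it $J$. Otherwise choose $J\notin\cA$ independently of $S$, with $\Pr(J=j)\le(v-f_j)/h_j$. Define
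\[
\bm P=\hp-\sum_{i\in S}\epsilon_i\bm e_i+Y\bm e_J.
\]
This is a probability vector at TV distance $Y$ from $\hp$. For $i\in\cA$, we have $\EE f(P_i)=f_i-\gamma_ig_i=v$. For safe $j\notin\cA$, Jensen's inequality gives $\EE f(P_j)\le f_j+\Pr(J=j)h_j\le v$.

Under \eqref{eq:hull} we can arrange $Y=\epsilon$ always, so $V^*\le v$. If $\whp_i\ge\epsilon$ on $\cA$, then $\sum_i\gamma_i=1$, and singletons establish \eqref{eq:hull}. This proves (b).

In general, $\bm\gamma$ is a convex combination of vertices of $\{\bm y\in[0,1]^{\cA}:\sum_i\epsilon_iy_i=\epsilon\}$. Each vertex has at most one fractional coordinate. Draw a vertex and round that coordinate at random, preserving its mean. The resulting set has $Y\le\epsilon+\epsilon_1$. So the value at budget $\epsilon+\epsilon_1$ is at most $v$, which proves (d).

\textbf{Necessity.} Suppose $V^*=v$, and take an optimal $\bm P$ from Proposition~\ref{prop:basic}. Since $\bq$ is optimal, \eqref{eq:chord} holds with equality almost surely, and $\EE f(P_i)=v$ on $\cA$. Strict monotonicity and strict concavity force $P_i=\whp_i-r_i$ and $r_i\in\{0,\epsilon_i\}$ on $\cA$. Also $\sum_{i\in\cA}r_i=\epsilon$. It follows that $\Pr(r_i=\epsilon_i)=\gamma_i$, which is \eqref{eq:hull}.

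The budget is exhausted on $\cA$, so the increments $Y_j=P_j-\whp_j$ for $j\notin\cA$ are nonnegative and sum to $\epsilon$. If $\cK=\cV$, concavity gives $v\ge\EE f(P_j)\ge f_j+h_j\EE Y_j/\epsilon$. Dividing by $h_j$ and summing yields $R\ge1$. This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:small}}
\textbf{Lower bound.} Since $\epsilon<\whp_d$, the set $N$ is the convex hull of the points $\hp-\epsilon\bm e_i+\epsilon\bm e_j$ with $i\ne j$. Put $W_i=W_i(\rho,v_\rho)$. By concavity,
\[
\min_{\bm p\in N}\sum_iW_if(p_i)=\sum_iW_if_i-\max_{i\ne j}(W_ig_i-W_jh_j).
\]
If $\rho_i\ge\rho$, then $W_ig_i\le1$ and $W_ih_i\ge\rho$. Only $i=m$ can have $\rho_i<\rho$, and then $W_mg_m=1+\kappa_\rho$ and $W_mh_m=\rho-\kappa_\rho$. As $i\ne j$, the maximum is at most $1-\rho+\kappa_\rho$. Since $F_\rho(v_\rho)=0$, the normalized strategy guarantees $v_\rho$.

\textbf{Upper bound.} Let $y$ be the largest of the three levels. In this proof, put
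\[
\gamma_i=\frac{(f_i-y)_+}{g_i},\quad \pi_i=\frac{(y-f_i)_+}{h_i},\quad a=1-\sum_i\gamma_i,\quad b=1-\sum_i\pi_i,\quad \bar s=\frac{1-\gamma_m-\pi_m}{1+\rho_m}.
\]
The three inequalities $F_\rho(y)\le0$ read
\begin{equation}\label{eq:three}
0\le a,\qquad \rho_mb\le a,\qquad \rho_m\bar s+\rho_n(b-\bar s)\le a.
\end{equation}
We modify $\bm\gamma$ and $\bm\pi$ into probability vectors that satisfy
\begin{equation}\label{eq:marg}
\gamma_i+\pi_i\le1,\qquad f_i-\gamma_ig_i+\pi_ih_i\le y\qquad\text{for all }i.
\end{equation}
Initially their supports are disjoint, and the second condition holds with equality.

If $b\le0$, scale $\bm\pi$ down to total mass one. If $b>0$, let $s=\min\{b,\bar s\}\ge0$. Add $(\rho_ms,s)$ to $(\gamma_m,\pi_m)$, and add $(\rho_n(b-s),b-s)$ to $(\gamma_n,\pi_n)$. These additions leave $f_i-\gamma_ig_i+\pi_ih_i$ unchanged.

In both cases we now have $\sum_i\pi_i=1$ and, by \eqref{eq:three}, $\sum_i\gamma_i\le1$. The first condition in \eqref{eq:marg} holds at $m$ by the choice of $\bar s$. If anything was added at $n$, then $\gamma_m+\pi_m=1$, so the condition holds at $n$ because the total mass is at most two. It holds elsewhere by disjointness. Finally, increase $\bm\gamma$ to total mass one while keeping \eqref{eq:marg}. There is room, since $\sum_i(1-\pi_i)=d-1\ge1$.

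The inequalities $\gamma_i\le1-\pi_i$ are Hall's condition for transporting $\bm\gamma$ to $\bm\pi$ without using the diagonal. So there are random $I\sim\bm\gamma$ and $J\sim\bm\pi$ with $I\ne J$. The vector $\bm P=\hp-\epsilon\bm e_I+\epsilon\bm e_J$ satisfies $\EE f(P_i)\le y$ for all $i$, and hence $V^*\le y$. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
Let $\beta=1-1/\tau\in(0,1)$. We may replace $f_\tau$ by $x^\beta$. By homogeneity, we may also use unnormalized masses and divide both the masses and the budget by the total mass at the end.

\textsc{Partition} remains NP-complete when the two parts must have equal cardinality \citep[problem SP12]{garey}. After centering and scaling, an instance consists of integers $a_1,\dots,a_{2n}$ with sum zero. It asks for a set $S$ with $|S|=n$ and $a(S):=\sum_{i\in S}a_i=0$. Put
\[
L=\max\Big\{20,\,n,\,\sum_i|a_i|\Big\},\qquad \delta=L^{-\lceil5/(1-\beta)\rceil},\qquad \eta=L^3\delta.
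\]
Then $\delta^\beta\ge L^5\delta$ and $\eta L\le1/20$. Fix an integer $M$ with $(2/M)^\beta\le1/2$. The budget is $n$, and there are three kinds of tokens:
\begin{itemize}[itemsep=0pt]
\item $2n$ \emph{items}, with masses $m_i=1+\delta a_i$;
\item the token $s$, with a rational mass $m_s$ such that $y:=m_s^\beta\in[\frac12+2L\delta,\frac12+4L\delta]$;
\item $Mn$ \emph{sinks}, each with mass $1/M$.
\end{itemize}
Bisection finds $m_s$ in polynomial time. If Nature spreads the removed mass evenly over the sinks, each sink has score at most $1/2$.

\textbf{If a partition exists, then $V^*<y$.} With probability $L\delta$, Nature empties token $s$. Otherwise it empties one of the two parts, chosen uniformly; each part has mass $n$. The removed mass goes to the sinks. The expected score of an item is at most $(1+L\delta)^2/2<y$, and that of $s$ is $(1-L\delta)y<y$.

\textbf{If no partition exists, then $V^*>y$.} Strategist plays $q_i=(1+\eta a_i)/(2n)$ on the items. By monotonicity, the payoff is at least the minimum of $\sum_iq_ir_i^\beta$ over $0\le r_i\le m_i$ with $\sum_ir_i=n$. By concavity, this minimum is attained at a vertex. There $r_i=m_i$ on a set $T$, one further index has $0\le r_j<m_j$, and all other entries vanish. The equation $|T|+\delta a(T)+r_j=n$ forces $|T|\in\{n-1,n\}$. We use
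\[
(1+\eta a_i)x^\beta\ge1+\eta a_i-2|x-1|\qquad(x\ge0).
\]
If $|T|=n$, then $a(T)\ne0$, so $r_j=-\delta a(T)\ge\delta$. Hence
\[
2n\sum_iq_ir_i^\beta\ge n-\eta L-2L\delta+\tfrac12\delta^\beta\ge n+\eta/2.
\]
If $|T|=n-1$, then $r_j=1-\delta a(T)<m_j$, so $a(T\cup\{j\})\ge1$. Hence
\[
2n\sum_iq_ir_i^\beta\ge n+\eta-4L\delta\ge n+\eta/2.
\]
Therefore $V^*\ge\frac12+\frac{\eta}{4n}\ge\frac12+5L\delta>y$.

\textbf{Reading the answer from the support.} Suppose $V^*>y$, and let $\bm q$ put mass $\lambda<1$ on the items. Nature can best-respond to the item part of $\bm q$ by removing mass only from items and spreading it over the sinks. Then $V(\bm q)\le\lambda V^*+(1-\lambda)y<V^*$. So every optimal strategy has $q_s=0$.

Suppose $V^*<y$, and let $\bm q$ be optimal with $q_s=0$. By Proposition~\ref{prop:basic}(a), some best response $\bm p$ has $p_s<m_s$. Since Nature cannot empty all items, $V^*>0$, so some $i$ has $q_i>0$ and $p_i>0$. Moving a little mass from $i$ to $s$ does not increase the TV distance and strictly lowers the payoff. This is a contradiction, so every optimal strategy has $q_s>0$. \qed

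\subsection{Proof of Lemma \ref{lem:cap}}
The ratios $x_i$ lie in $[x_1,\theta]$ and have $\hp$-mean one. If $\omega_1=0$, then $\phi$ is affine on this interval and $D(\bm p^t)=0$, a contradiction. For $\bm p\in N$, convexity gives
\[
0\ge D(\bm p)-D(\bm p^t)\ge\sum_i\phi'(x_i)(p_i-p_i^t)=\sum_i\omega_i(c-p_i).
\]
So $\|\bm p\|_\infty\ge c$, with equality at $\bm p^t$. The level $c=1/\sum_i\min\{\whp_i/t,1\}$ is strictly increasing in $t$ and exceeds $1/d$. This shows that $t$ is unique and that $\bm u\notin N$. Playing $\bm p^t$ gives $V^*\le f(c)$. \qed

\subsection{Proof of Theorem \ref{thm:phi} and Corollary \ref{cor:rules}}
Let $\Phi(x)=\phi(x)-\phi'(\theta)x$. It is minimized at $\theta$, its left derivative is $-\mu f'$, and
\begin{equation}\label{eq:tilt}
D(\bm p)-\epsilon=\sum_i\whp_i\big[\Phi(p_i/\whp_i)-\Phi(x_i)\big].
\end{equation}

\textbf{Optimality.} Take $\bm p\in N$ with positive entries. The terms of \eqref{eq:tilt} with $\whp_i\le t$ are nonnegative. Let $\whp_i>t$. By hypothesis, $\mu(y)\ge\mu(x_i)$ for $\underline x<y<x_i$. Also $\mu(y)\le\mu(x_i)$ for all $y>x_i$, since $\mu\le0\le\mu(x_i)$ beyond $\theta$. Therefore
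\[
\whp_i\big[\Phi(p_i/\whp_i)-\Phi(x_i)\big]\ge-\whp_i\,\mu(x_i)\int_{x_i}^{p_i/\whp_i}y^{-1/\tau}\,dy=-c^{1/\tau}\omega_i\big(f(p_i)-f(c)\big).
\]
Summing and using $D(\bm p)\le\epsilon$ gives $\bq^\top f(\bm p)\ge f(c)$. This extends to all of $N$ by continuity along segments from $\bm p^t$. Since $\max_if(p_i^t)=f(c)$, the pair $(\bq,\bm p^t)$ is a saddle point.

\textbf{Uniqueness.} Suppose $V^*=f(c)$ and $\phi$ is differentiable. Any optimal $\bm q$ satisfies $\bm q^\top f(\bm p^t)\ge f(c)$. So it is supported on $\{i:p_i^t=c\}$, and $\bm p^t$ is a best response to it. The convex constraint is strictly feasible at $\hp$, so the KKT conditions are necessary. They give $q_if'(c)+\lambda\phi'(x_i)=\nu$ for all $i$. Taking $i=d$, where $q_d=0$ and $x_d=\theta$, we get $\nu=\lambda\phi'(\theta)$. Thus $\bm q\propto\bm\omega$, which completes (a).

\textbf{Regularity suffices.} Write
\[
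\mu(x)=x^{1/\tau}\big(\phi'(\infty)-\phi'(x)\big)-x^{1/\tau}\big(\phi'(\infty)-\phi'(\theta)\big).
\]
This is a non-increasing function minus a non-decreasing one, which proves (b).

\textbf{Regularity is necessary.} Suppose that every instance with $0<\epsilon<D(\bm u)$ has a saddle point. At a saddle point $V^*=f(\|\bm p\|_\infty)$, so Lemma~\ref{lem:cap} gives $V^*=f(c)$ in every such instance. Affine generators are regular, so assume $\phi$ is not affine. Fix a differentiability point $\theta>1$ of $\phi$, large enough that $\phi$ is not affine on $[x_0,\theta]$ for some $x_0\in(0,1)$. Define $\Phi$ and $\mu$ with this $\theta$.

We claim that $\Phi\circ f^{-1}$ is convex on $f((0,\theta))$. Otherwise, by continuity, there are $x_-<x<x_+$ in $(0,\theta)$ with
\[
f(x_-)+f(x_+)=2f(x),\qquad \Gamma:=2\Phi(x)-\Phi(x_-)-\Phi(x_+)>0.
\]
For a large integer $k$, set
\[
c=\frac{\theta-1}{k(\theta/x_0-1)+2(\theta/x-1)},\qquad t=\frac c\theta,\qquad \zeta=\frac{1-(k+2)c}{\theta}.
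\]
As $k\to\infty$, $c\to0$ and $\zeta$ tends to a positive limit. Let $\hp$ have $k$ entries $c/x_0$, two distinguished entries $c/x$, and a tail of total mass $\zeta$ split into entries below $t$. These entries sum to one, and capping at $t$ has normalizer $\theta$. Take $\epsilon=D(\bm p^t)$. It is positive because $\phi$ is not affine on $[x_0,\theta]$, and Lemma~\ref{lem:cap} gives $\epsilon<D(\bm u)$.

Since $V$ is concave, some optimal $\bm q$ gives the two distinguished tokens equal weight. Since $V^*=f(c)$, it vanishes on the tail. Starting from $\bm p^t$, change the ratios $p_i/\whp_i$ of the distinguished tokens to $x_-$ and $x_+$. Restore the total mass by changing the common tail ratio from $\theta$ to $\theta+O(c)$. The payoff is still $f(c)$, because $f_\tau(ax)$ is an affine function of $f_\tau(x)$ for fixed $a>0$. By \eqref{eq:tilt} and $\Phi'(\theta)=0$, the divergence changes by $-c\Gamma/x+o(c)$, which is negative for large $k$. Nature can now move a little mass from the support of $\bm q$ to the tail. This gives $V(\bm q)<f(c)$, a contradiction, and the claim follows.

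The left derivative of $\Phi\circ f^{-1}$ at $f(x)$ is $-\mu(x)$. So for $0<x<y<\theta$,
\[
\phi'(\theta)\big(y^{1/\tau}-x^{1/\tau}\big)\le y^{1/\tau}\phi'(y)-x^{1/\tau}\phi'(x).
\]
Let $\theta\to\infty$ through differentiability points. Then $\phi'(\infty)$ is finite and satisfies the same inequality, which is $\tau$-regularity. This proves (c).

\textbf{The corollary.} Both generators have $\phi'(\infty)=0$. For $\phi=-f_\sigma$ we have $-\phi'(x)=x^{-1/\sigma}$. For $\phi=(-f_\sigma)_+$ the same holds on $(0,1]$, and $\phi'=0$ beyond. So both are $\tau$-regular when $\sigma\le\tau$, and \eqref{eq:rule} gives part (b) directly.

In part (a), \eqref{eq:rule} gives $\omega_i=(\whp_i/c)^{1/\sigma}$ if $\whp_i\ge c$, and $\omega_i=0$ otherwise. The budget equation is $G(c)=\epsilon$, where
\[
G(z)=\sum_i\whp_i\big(-f_\sigma(z/\whp_i)\big)_+=\sum_i\frac{(f_\sigma(\whp_i)-f_\sigma(z))_+}{f_\sigma'(\whp_i)}.
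\]
As $G$ is strictly decreasing on $(0,\whp_1]$, we have $\whp_I\ge c$ if and only if $G(\whp_I)\le\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:rkl}}
Here $D(\bm u)=\log d-H(\hp)$, so the first claim is Corollary~\ref{cor:rules}(b). Let $\epsilon\ge D(\bm u)$. The definition of the ball gives $V(\hp)\ge-H(\hp)-\epsilon$.

For $\bm q\ne\hp$, consider the distributions $p_i(s)\propto\exp(s(\whp_i-q_i))$ with $s\ge0$. We have $\bm p(0)=\bm u$ and $D(\bm p(s))\to\infty$ as $s\to\infty$. So $D(\bm p(s))=\epsilon$ for some $s$, and for this $s$,
\[
V(\bm q)\le\bm q^\top\log\bm p(s)=\hp^\top\log\bm p(s)-s\|\bm q-\hp\|_2^2\le-H(\hp)-\epsilon.
\]
Hence $\hp$ is optimal. \qed

\subsection{Proof of Theorem \ref{thm:kl}}
Define the nonnegative functions
\[
b(z)=e^z-1-z,\qquad \psi(z)=1+(z-1)e^z,\qquad C_\ell(z)=e^\ell\psi(z-\ell).
\]
The function $\psi$ is strictly decreasing on $[-\infty,0]$, with $\psi(-\infty)=1$. Also
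\begin{equation}\label{eq:C}
C_\ell(z)=\psi(z)+\ell(1-e^z)+b(\ell).
\end{equation}
The theorem rests on the following inequality, proved in Appendix~\ref{app:key}.

\begin{lem}\label{lem:key}
Let $\ell_1,\dots,\ell_k>0$ and $z_1,\dots,z_k\in[-\infty,\infty)$. If $\sum_iC_{\ell_i}(z_i)\le\sum_ib(\ell_i)\le1$, then $\sum_i\ell_iz_i\ge0$.
\end{lem}

\textbf{Part (a).} For $\whp_i>t$, put $\ell_i=\log(\whp_i/t)$ and $z_i=\log(p_i/c)$. Then $B=\sum_ib(\ell_i)$ and $\omega_i=\ell_i$. Every probability vector $\bm p$ satisfies
\[
\KL(\bm p\|\hp)+\theta-1-\log\theta=\sum_{i=1}^d\Big(p_i\log\frac{p_i}{\theta\whp_i}-p_i+\theta\whp_i\Big).
\]
All terms on the right are nonnegative, and those with $\whp_i>t$ equal $c\,C_{\ell_i}(z_i)$. At $\bm p=\bm p^t$ the sum is $cB$. Hence $\bm p\in N$ implies $\sum_iC_{\ell_i}(z_i)\le B$, and Lemma~\ref{lem:key} gives $\bq^\top\log\bm p\ge\log c$. With Lemma~\ref{lem:cap}, this shows $V(\bq)=V^*=\log c$. The uniqueness argument for Theorem~\ref{thm:phi} applies without change.

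\textbf{Part (b).} The least divergence of a distribution with $p_i=0$ is $-\log(1-\whp_i)$. So token $i$ is safe if and only if $\whp_i>1-e^{-\epsilon}$.

Choose $\ell_2>0$ small, and define $\ell_1>\ell_2$ by $b(\ell_1)+b(\ell_2)=B_0$. For small enough $\ell_2$ we have $e^{\ell_2}<B_0<e^{\ell_1}$. Let $\whp_1=te^{\ell_1}$ and $\whp_2=te^{\ell_2}$, and split the remaining mass into entries below $t$. Then $1/\theta=1-t(e^{\ell_1}+e^{\ell_2}-2)$. As $t\to0$,
\[
\epsilon:=D(\bm p^t)=\log\theta-\theta t(\ell_1+\ell_2)=tB_0+O(t^2).
\]
For small $t$, token $1$ is safe and token $2$ is not. Since $\tilde q_2>0$, we get $V(\bq)=-\infty<V^*$.

\textbf{Part (c).} Optimal strategies avoid unsafe tokens. Suppose that $i$ is safe, $\whp_i>c$, and an optimal $\bm q$ has $q_i=0$. Since $V^*\le\log c<\log\whp_i$, Proposition~\ref{prop:basic}(a) provides a best response with $p_i<\whp_i$. Move a little mass to $i$ from a token with $p_j>\whp_j$. This strictly lowers the divergence and does not raise the payoff. Nature can use the slack to move more mass to $i$ from the support of $\bm q$. That strictly lowers the payoff, a contradiction. \qed

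\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
\textbf{Elementary bounds.} We use
\begin{gather}
\psi(z)\ge(1+z/3)\,b(z)\quad(z\ge0),\qquad \psi(z)\ge e^{z/3}b(z)\quad(z\le0),\label{eq:ratio}\\
e^{z/3}z^2/2\le b(z)\le e^{z_+}z^2/2.\label{eq:quad}
\end{gather}
The first bound compares the coefficients of $z^n/n!$. They agree for $n\le2$, and $n-1\ge1+n/3$ for $n\ge3$. For the second, put $z=-3s$ and expand
\[
e^{4s}\big(\psi(-3s)-e^{-s}b(-3s)\big)=\sum_{n\ge1}a_n\frac{s^n}{n!},\qquad a_n=4^n-(n-1)3^n-3n-1.
\]
Here $a_1=\dots=a_4=0$, and $a_{n+1}-4a_n=9n+(n-4)3^n>0$ for $n\ge4$. Finally, \eqref{eq:quad} follows from $b(z)=z^2\int_0^1(1-s)e^{sz}ds$, with Jensen's inequality for the lower bound.

Since $b$ is convex and $b(0.86)>1/2$, we also have
\begin{equation}\label{eq:pair}
\ell,\lambda\ge0,\quad b(\ell)+b(\lambda)\le1\quad\Longrightarrow\quad\ell+\lambda<1.72.
\end{equation}

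\textbf{Reduction to a hyperplane.} All $z_i$ are finite, because $C_\ell(-\infty)=e^\ell>1$. Suppose $\sum_i\ell_iz_i<0$. Shrink the negative coordinates toward zero until $\sum_i\ell_iz_i=0$. This strictly lowers $\sum_iC_i$, where $C_i=C_{\ell_i}(z_i)$. So now $\sum_iC_i<\sum_ib(\ell_i)\le1$. Put
\[
E_i=\psi(z_i)-\ell_ib(z_i)=C_i-b(\ell_i)+\ell_iz_i.
\]
Then $\sum_iE_i<0$. We will show that $\sum_iE_i\ge0$. Write $r_i=e^{z_i/3}$.

\textbf{Only one term is negative.} Suppose $E_i<0$. If $z_i>0$, then \eqref{eq:ratio} gives $\ell_i>1+z_i/3$. If $z_i<0$, it gives $\ell_i>r_i$, and we claim that $r_i>3/4$. Indeed, $C_\ell(z)$ increases with $\ell\ge0$ when $z<0$. So $1>C_i\ge C_{r_i}(z_i)$, which for $r=r_i$ reads
\[
(e^r-1)/r^2<r(1+r-3\log r).
\]
On $(0,1)$ the left side decreases and the right side increases. At $r=3/4$ the left side exceeds $1.98$ and the right side is below $1.97$. This proves the claim.

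Thus every negative term has $\ell_i>3/4$. If one of them has $z_i>0$, then $\ell_i>1$, and \eqref{eq:pair} excludes a second. A negative term with $z_i<0$ has $\ell_i-z_i>r_i-3\log r_i\ge1$, so $C_i>e^{3/4}\psi(-1)>1/2$. Two such terms contradict $\sum_iC_i<1$. Hence exactly one index $j$ has $E_j<0$.

\underline{\textbf{Case 1}: $z_j<0$.}

Write $\ell=\ell_j>3/4$. By \eqref{eq:ratio} and \eqref{eq:quad}, $E_j\ge-(\ell-\frac34)z_j^2/2$. There is another index, since $\sum_i\ell_iz_i=0$. Define $\lambda>0$ by $b(\lambda)=\sum_{i\ne j}b(\ell_i)$. By \eqref{eq:pair}, $\ell_i\le\lambda<1.72-\ell<1$ for $i\ne j$.

The function $(1-x)b(x)/x^2$ decreases on $(0,1)$, since all its non-constant Taylor coefficients are negative. Therefore
\[
\sum_{i\ne j}\frac{\ell_i^2}{1-\ell_i}\le\frac{\lambda^2}{1-\lambda}\le Q:=\frac{(1.72-\ell)^2}{\ell-0.72}.
\]
For $z_i>0$ we have $E_i\ge(1-\ell_i)z_i^2/2$. The Cauchy--Schwarz inequality gives
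\[
\ell^2z_j^2\le\Big(\sum_{z_i>0}\ell_iz_i\Big)^2\le2Q\sum_{i\ne j}E_i.
\]
Thus $\sum_iE_i\ge\frac12z_j^2\big(\ell^2/Q-\ell+\frac34\big)$. The last factor has the sign of
\[
\ell^2(\ell-0.72)-(\ell-0.75)(1.72-\ell)^2=3.47\,\ell^2-5.5384\,\ell+2.2188.
\]
This quadratic has negative discriminant, so $\sum_iE_i>0$.

\underline{\textbf{Case 2}: $z_j>0$.}

Write $\ell_j=1+\delta$. Then $0<z_j<3\delta$, and $\delta<0.15$ because $b(1.15)>1$. The function $(\delta-z/3)e^z$ decreases for $z\ge0$, so \eqref{eq:ratio} and \eqref{eq:quad} give $-E_j\le\delta z_j^2/2$. By convexity, $\sum_{i\ne j}b(\ell_i)\le3-e-(e-1)\delta$. Hence $\ell_i<0.7$ for $i\ne j$, and
\begin{equation}\label{eq:small}
\delta\sum_{i\ne j}\ell_i^2\le2\delta\big(3-e-(e-1)\delta\big)\le\frac{(3-e)^2}{2(e-1)}<0.024.
\end{equation}
Also $\ell_j-z_j>1-2\delta>0.7$, so $C_j>e\,\psi(-0.7)>0.42$. Thus $C_i<0.58$ for $i\ne j$.

We claim that $r_i(r_i-\ell_i)>0.03$ whenever $z_i<0$. For $r_i\ge3/4$, this follows from $\ell_i<0.7$. Let $r_i<3/4$. Since $\psi(z_i)\le C_i<0.58<\psi(3\log0.52)$, we have $r_i>0.52$. Since $\psi(3\log\frac34)>0.214$ and $1-(\frac34)^3>0.578$, equation \eqref{eq:C} gives
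\[
0.58>0.214+0.578\,\ell_i+\ell_i^2/2.
\]
So $\ell_i<0.46$, and $r_i(r_i-\ell_i)>0.52\cdot0.06>0.03$, as claimed.

By \eqref{eq:ratio} and \eqref{eq:quad}, it follows that $E_i\ge0.015\,z_i^2$ whenever $z_i<0$. Finally, $z_j\le\ell_jz_j\le\sum_{z_i<0}\ell_i|z_i|$. The Cauchy--Schwarz inequality and \eqref{eq:small} give
\[
-E_j\le\frac\delta2\Big(\sum_{i\ne j}\ell_i^2\Big)\sum_{z_i<0}z_i^2\le0.012\sum_{z_i<0}z_i^2\le\sum_{i\ne j}E_i.
\]
In both cases $\sum_iE_i\ge0$. This contradiction proves the lemma. \qed

\end{document}
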